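# Communication per Neuron, Not per Weight: Multi-Round Secure Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic privacy lets $N$ users train a neural network while revealing only the final model. The CLOVER framework of Basaran, Lu and Güler does so with $O(mP)$ field elements per training round, for $m$ samples and $P$ weights. We give a perfectly private protocol that, under the same accounting, sends $O(mS)$ elements per round, where $S$ is the number of neurons. This includes the offline phase. There is also a one-time cost, which for layers of width at least $N$ is of the order of one CLOVER round. Without broadcast, a round costs $2^{O(\sqrt{\log N})}mS$, plus $O(P)$ whenever a coordinating user is replaced. Both bounds hold with $T\le(1/2-\varepsilon)N$ colluding users and $D\le(1-\varepsilon)N-T$ dropouts, and these fractions are optimal. The main tool is a code that stores the masks of many future matrix products together and lets the users apply them one product at a time.

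## 1. Introduction

Secure aggregation hides individual gradients but publishes the model after every round (Bonawitz et al., 2017). End-to-end private training keeps the intermediate models hidden too. It can be built from secret sharing and multi-party computation (MPC) (Shamir, 1979; Ben-Or et al., 1988), and becomes cheaper when one polynomial carries many secrets (Franklin & Yung, 1992; Yu et al., 2019). So et al. (2020) took this route for logistic regression. For polynomial networks, CLOVER (Basaran et al., 2023) attains total communication $O(JmP)$ over $J$ rounds, with fewer than $N/3$ adversaries.

**Communication bottleneck.** The bound $O(JmP)$ is the size of the schoolbook circuit for training. General MPC also achieves a constant number of elements per gate (Goyal et al., 2021). Protocols that treat an inner product as one operation go below the circuit size, but give every user a share of every entry of some matrix, which costs a factor $N$. This is the case for Liu et al. (2024) and for the linear layers of the recent packed protocols of Li et al. (2026) and Zhang et al. (2026).

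Splitting a square product by a fast bilinear algorithm lowers that factor to $N^{1-2/\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent (Censor-Hillel et al., 2015; Yu & Avestimehr, 2020). With $\omega\le 9/4$ (OpenAI, 2026; Li, 2026), this gives $N^{1/9+o(1)}$. The factor disappears for a batch of $N$ simultaneous products, but successive training rounds depend on one another. A second cost is the model itself: sharing it afresh takes at least $P$ elements per round, however small the dataset.

**Contributions.** Our protocol, SORREL, addresses both costs. To our knowledge, neither of its two communication bounds was known for perfect privacy against a constant fraction of the users.

- With broadcasts counted once, as in CLOVER, the amortized cost is a constant number of elements per neuron, sample and round. For layers of width $w$ this saves a factor $\Theta(w)$.
- On point-to-point links the additional factor is $2^{O(\sqrt{\log N})}$, smaller than every power of $N$. The method applies to general sequences of dependent matrix products and uses no fast matrix multiplication.
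- The protocol works throughout the region $2T<N$, $D+T<N$, which is the exact feasibility region. The communication bounds need a constant relative slack in these inequalities.

**Earlier techniques.** Computing on masked values is due to Beaver (1991), and Mohassel & Zhang (2017) reuse matrix masks. Our use of a coordinator with packed openings follows TurboPack (Escudero et al., 2022). We also use the randomness extraction of Damgård & Nielsen (2007), the resharing of Gennaro et al. (1998), and the indexing of entangled polynomial codes (Yu et al., 2020). Song et al. (2021) use deferred low-rank weight updates to speed up non-private training.

Our exponents come from the convexity argument of Behrend (1946). They form a structured skew corner-free set, and sets of this density were first constructed by Beker (2024). Progression-free exponents were used for simultaneous products by Censor-Hillel et al. (2023). Serving many reads of one stored item is the idea behind batch codes and locally decodable codes (Ishai et al., 2004; Dvir et al., 2011). The new step here is to code the *masks of sequentially dependent products* in this way, and to fit training to that code.

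## 2. Problem Formulation

**Multi-party Neural Network Training.** User $i\in[N]$ holds $m_i\ge1$ samples as the columns of $\mathbf X_i$, with labels $\mathbf Y_i$. The concatenations $\mathbf X,\mathbf Y$ have $m\ge N$ columns. The network has $L\ge0$ hidden layers, widths $d_0,\dots,d_{L+1}$, and weights $\mathbf W_l\in\mathbb F_p^{d_l\times d_{l-1}}$. Put

$$S=\sum_{l=0}^{L+1}d_l,\qquad P=\sum_{l=1}^{L+1}d_ld_{l-1},\qquad \bar P=\sum_{l=1}^{L+1}(d_l+N)(d_{l-1}+N).$$

Then $\bar P\ge P+NS+N^2$, and $\bar P\le4P$ if all widths are at least $N$.

As in CLOVER, all arithmetic is in $\mathbb F_p$. The activations $g_l$ are polynomials of bounded degree with $g_l(0)=0$, such as $z^2$ or $z$. A round of gradient descent on the squared loss computes

$$\mathbf U_0=\mathbf X,\qquad \mathbf Z_l=\mathbf W_l(t)\mathbf U_{l-1},\qquad \mathbf U_l=g_l(\mathbf Z_l),\tag{1}$$

$$\boldsymbol\Delta_{L+1}=2(\mathbf U_{L+1}-\mathbf Y)\odot g'_{L+1}(\mathbf Z_{L+1}),\qquad \boldsymbol\Delta_l=\big(\mathbf W_{l+1}(t)^{\mathsf T}\boldsymbol\Delta_{l+1}\big)\odot g_l'(\mathbf Z_l),\tag{2}$$

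$$\mathbf W_l(t+1)=\mathbf W_l(t)-\tau\boldsymbol\Delta_l\mathbf U_{l-1}^{\mathsf T}.\tag{3}$$

Here $\odot$ is the entrywise product and $\tau\in\mathbb F_p$ is the public step size. The initial model is either a public constant, or uniformly random and known to nobody. The output is $\mathbf W(J)$.

**Communication Model.** Users have private links and independent private randomness. There is no dealer. All users take part in a data-independent offline phase, followed by one simultaneous exchange that encodes the datasets. In each training round, up to $D$ users are silent. The pattern is arbitrary but fixed, and messages addressed to a silent user reach it if it returns. Decoding the model is part of the last round.

We count field elements over all users and all phases. In the *broadcast model*, an element announced to everyone counts once. This is the accounting of Theorem 4.2 of Basaran et al. (2023). In the *point-to-point model*, every copy counts.

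**Threat Model.** A coalition $\mathcal T$ of at most $T$ users follows the protocol and pools what it sees. Its computing power is unbounded. The remaining users form the set $\mathcal H$.

**Information-theoretic Privacy.** Let $\mathcal M_{\mathcal T}$ consist of the coalition's randomness and messages. For every distribution of the data we require

$$I\big(\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal H};\mathcal M_{\mathcal T}\mid\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal T},\mathbf W(J)\big)=0.\tag{4}$$

**Main Problem.** CLOVER packs $K$ secrets into each polynomial and requires $N\ge D+3(K+T-1)+1$. For $K=\Theta(N)$ it sends $O(m(d_0+d_{L+1})+JmP)$ elements. However, the matrices produced by (1) and (2) have only $O(mS)$ entries. We therefore ask:

- *Can (4) be met with communication proportional to the number of activations, against any fraction of adversaries below one half?*

## 3. The SORREL Framework

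Write $[n]_0=\{0,\dots,n-1\}$, and let $|\mathbf A|$ be the number of entries of $\mathbf A$. Throughout, $K\ge1$ is an integer with $p>N+K$ and

$$N\ \ge\ \max\{\,2(K+T-1)+1,\ \ D+T+2K-1\,\}.\tag{5}$$

**Dataset and Label Encoding.** Fix distinct nonzero points $\alpha_1,\dots,\alpha_N,\beta_0,\dots,\beta_{K-1}$. The users *hold* a polynomial $f$ if user $i$ knows $f(\alpha_i)$. For $a\in\mathbb F_p^K$, let $\langle a\rangle$ be the polynomial of degree below $K$ with value $a_k$ at $\beta_k$. A *Lagrange sharing* and a *monomial sharing* of $a$ have the respective forms

$$\langle a\rangle(z)+\rho(z)\prod_{k}(z-\beta_k),\qquad\quad \sum_ka_kz^k+z^K\rho(z),\qquad\quad \deg\rho<T.$$

A sharing is *fresh* if $\rho$ is uniform and independent of everything before it. The multiplier of $\rho$ is nonzero at each $\alpha_i$, so any $T$ users' values of a fresh sharing are uniform, whatever $a$ is.

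To share a matrix, we read it by columns and cut it into lists of length $K$, putting zeros in unused slots. We write $[\mathbf A]$ for Lagrange sharings of these lists and $\langle\mathbf A\rangle$ for their interpolants.

The data and labels are divided into blocks of $b$ columns, the last padded with zero columns. We take $b=K$ unless stated otherwise. For each list, every user who owns part of it deals a fresh sharing of that part, with zeros elsewhere. Adding these gives a sharing of the list.

**Forward/Backward Propagation.** Each intermediate matrix $\mathbf A$ has a secret uniform mask $\boldsymbol\Lambda_A$, and $\hat{\mathbf A}=\mathbf A-\boldsymbol\Lambda_A$ is revealed. With broadcast it is revealed to all. Otherwise it goes to a *coordinator*, an ordinary user who may be adversarial. The coordinator keeps the role until it drops out, and the surviving user of least index then takes over. Products are computed from

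$$\mathbf{AB}=\hat{\mathbf A}\hat{\mathbf B}+\hat{\mathbf A}\boldsymbol\Lambda_B+\boldsymbol\Lambda_A\hat{\mathbf B}+\boldsymbol\Lambda_A\boldsymbol\Lambda_B.\tag{6}$$

The first term needs no communication. We divide training into *epochs*, segments with identical structure, so the last term can be prepared offline for many epochs at once.

**Cross-Epoch Coding.** The two middle terms are the difficulty on point-to-point links. To use $\boldsymbol\Lambda_B$ on many rows of $\hat{\mathbf A}$ in parallel, ordinary packing repeats each mask entry in every slot. We instead let one polynomial store that entry for $Q$ different epochs. In a given epoch, $Q$ rows of $\hat{\mathbf A}$ are encoded so that their products with the current mask land on $Q$ coefficients to which no other epoch contributes. Storage and evaluation are then both packed by a factor $Q$. App. A achieves $Q=K/2^{O(\sqrt{\log K})}$.

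**Deferred Model Update.** A block changes a weight matrix by a term of rank at most $b$, whose factors have already been encoded. We keep these factors and propagate through them directly. The weight matrix is rebuilt only after enough samples have passed to pay for it. App. B gives the schedule, which reproduces (3) exactly.

## 4. Theoretical Analysis

The following guarantees hold under (5).

**Theorem 4.1.** *(Information-theoretic privacy) In both communication models, SORREL satisfies (4) for every coalition of at most $T$ users.*

*Proof.* See App. C. □

**Theorem 4.2.** *(Communication complexity) Let $K=\Theta(N)$. In the broadcast model, the total offline and online communication of SORREL is*

$$O\big(JmS+N\bar P\big).$$

*In the point-to-point model it is*

$$2^{O(\sqrt{\log N})}\,JmS+O\big(N\bar P+FP\big),$$

*where $F\le J$ is the number of coordinator replacements. If dropouts are permanent, then $F\le D$ and the term $FP$ can be omitted.*

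*Proof.* Let $\gamma=O(1)$ with broadcast and $\gamma=2^{O(\sqrt{\log N})}$ without it. In both cases we may take $\gamma\le N$. By Lemma B.1, training is a matrix program with $E$ epochs of volume $V$, where

$$V=O(P+NS),\qquad EV=O(JmS+P).$$

By Proposition A.1, it costs $O(\gamma EV+NV+N^3)=O(\gamma JmS+N\bar P)$. Replacements add $FV=O(FP+JmS)$.

The data and labels form $O(m(d_0+d_{L+1})/K)$ lists. Each user's entries are consecutive, so the number of dealt sharings exceeds the number of lists by at most $2N$. Encoding therefore costs $O(mS+N^2)$. A random initial model costs $O(P+N^2(L+1))$ by Lemma A.4. Opening the final model and delivering it to everyone costs $O(N\bar P)$. □

If all widths are at least $N$, the one-time term satisfies $N\bar P\le4mP$, which is the order of one CLOVER round.

**Theorem 4.3.** *(Recovery threshold) Every surviving user outputs $\mathbf W(J)$ exactly. In particular, $K=1$ covers all $T,D$ with $N>2T$ and $N>D+T$. Conversely, let $N\ge2$ and $T,D\ge1$. If either inequality fails, no protocol in the model of Section 2 is correct and private on all instances.*

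*Proof.* By Proposition A.1 and Lemma B.1, the users hold sharings of $\mathbf W(J)$. They open them as in App. A. The converse is in App. D. □

For fixed $\varepsilon>0$, the choice $K=\lceil\varepsilon N/2\rceil$ satisfies (5) whenever $T\le(1/2-\varepsilon)N$ and $D+T\le(1-\varepsilon)N$. Theorem 4.2 therefore holds in this whole range. Every parameter choice allowed by CLOVER also satisfies (5).

## 5. Comparison

The comparison is analytical, and we report no experiments. Take constant depth, common width $w\ge N$, $T=\Theta(N)$, and permanent dropouts. The table gives the order of the total communication per round. Our one-time cost is absorbed once $J\ge Nw/m$.

| Method | General $m\ge N$ | $m=w$ |
|---|---|---|
| CLOVER (broadcast) | $mw^2$ | $w^3$ |
| General packed MPC on the schoolbook circuit | $mw^2$ | $w^3$ |
| Shamir sharing with inner-product gates | $N(mw+w^2)$ | $Nw^2$ |
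| Packing across samples, summing gradients locally | $mw+Nw^2$ | $Nw^2$ |
| Packing by a fast bilinear algorithm | at least $mw+w^2$ | $N^{1/9+o(1)}w^2$ |
| **SORREL, point-to-point** | $2^{O(\sqrt{\log N})}mw$ | $2^{O(\sqrt{\log N})}w^2$ |
| **SORREL, broadcast** | $mw$ | $w^2$ |

Rows two to five are our own estimates of what the methods in Section 1 give for this task. The fifth would have overhead $N^{o(1)}$ if $\omega=2$, as claimed in a preprint that we have not checked (Sun, 2026). It would still pay for the whole model in each round. When $m\ge Nw$, the fourth row is already $O(mw)$ and we claim no saving in communication.

The point-to-point bound is asymptotic, and we do not claim a gain at small $N$. Unlike CLOVER, SORREL does not divide all arithmetic by $K$: whoever evaluates $\hat{\mathbf A}\hat{\mathbf B}$ does about as much work as in non-private training. A training round takes $O((L+1)m/b)$ sequential exchanges. Choosing $b=m$ reduces this to $O(L+1)$ and adds $O(NmS)$ to the one-time cost.

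## 6. Conclusion

For perfectly private training over a finite field, amortized communication can follow the number of activations rather than the number of weights, at the optimal fractions of adversaries and dropouts. We have not proved a matching communication lower bound. It remains open whether the point-to-point overhead can be made constant. Active adversaries and fixed-point rounding are also outside the present analysis.

## References

Basaran, U. Y., Lu, X., and Güler, B. Beyond secure aggregation: Scalable multi-round secure collaborative learning. *ICML Workshop on Federated Learning and Analytics in Practice*, 2023.

Beaver, D. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.

Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32(12), 1946.

Beker, A. Improved bounds for skew corner-free sets. arXiv:2402.19169, 2024.

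Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Censor-Hillel, K., Kaski, P., Korhonen, J. H., Lenzen, C., Paz, A., and Suomela, J. Algebraic methods in the congested clique. *PODC*, 2015.

Censor-Hillel, K., Machino, Y., and Soto, P. Near-optimal fault tolerance for efficient batch matrix multiplication via an additive combinatorics lens. Preprint, 2023.

Chor, B. and Kushilevitz, E. A zero-one law for Boolean privacy. *SIAM J. Discrete Math.*, 4(1), 1991.

Damgård, I. and Nielsen, J. B. Scalable and unconditionally secure multiparty computation. *CRYPTO*, 2007.

Dvir, Z., Gopalan, P., and Yekhanin, S. Matching vector codes. *SIAM J. Comput.*, 40(4), 2011.

Escudero, D., Goyal, V., Polychroniadou, A., and Song, Y. TurboPack: Honest majority MPC with constant online communication. *CCS*, 2022.

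Franklin, M. and Yung, M. Communication complexity of secure computation. *STOC*, 1992.

Gennaro, R., Rabin, M. O., and Rabin, T. Simplified VSS and fast-track multiparty computations with applications to threshold cryptography. *PODC*, 1998.

Goyal, V., Polychroniadou, A., and Song, Y. Unconditional communication-efficient MPC via Hall's marriage theorem. *CRYPTO*, 2021.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Batch codes and their applications. *STOC*, 2004.

Jaber, M., Lovett, S., and Ostuni, A. Strong bounds for skew-corner-free sets. arXiv:2404.07380, 2024.

Li, B. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

Li, M., Hao, M., and Chen, Y. Scalable honest-majority MPC for machine learning from mixed secret sharings. IACR ePrint 2026/038, 2026.

Liu, F., Xie, X., and Yu, Y. Scalable multi-party computation protocols for machine learning in the honest-majority setting. *USENIX Security*, 2024.

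Milićević, L. Good bounds for sets lacking skew corners. arXiv:2404.07180, 2024.

Mohassel, P. and Zhang, Y. SecureML: A system for scalable privacy-preserving machine learning. *IEEE S&P*, 2017.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

Shamir, A. How to share a secret. *Commun. ACM*, 22(11), 1979.

So, J., Güler, B., and Avestimehr, S. A scalable approach for privacy-preserving collaborative machine learning. *NeurIPS*, 2020.

Song, Z., Zhang, L., and Zhang, R. Training multi-layer over-parametrized neural network in subquadratic time. Preprint, 2021.

Sun, Z.-W. Tensor degenerations for matrix multiplication. arXiv:2610.13971, 2026.

Yu, Q. and Avestimehr, A. S. Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the "cubic" barrier. arXiv:2001.05101, 2020.

Yu, Q., Li, S., Raviv, N., Kalan, S. M. M., Soltanolkotabi, M., and Avestimehr, S. Lagrange coded computing: Optimal design for resiliency, security, and privacy. *AISTATS*, 2019.

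Yu, Q., Maddah-Ali, M. A., and Avestimehr, A. S. Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding. *IEEE Trans. Inf. Theory*, 66(3), 2020.

Zhang, Q., Chen, X., Zhang, Y., Chen, X., and Fan, T. High-throughput and scalable secure computation protocols for deep learning with packed secret sharing. arXiv:2601.13041, 2026.

## A. Cross-Epoch Coding

**Matrix programs.** A *source* is a matrix for which the users already hold Lagrange sharings. Public matrices are sources, with $\rho=0$. A *matrix program* consists of $E$ epochs, each with the same sequence of instruction types and matrix shapes. Every instruction defines a new variable $\mathbf C$ in one of three ways.

1. *Linear:* $\mathbf C=\sum_jc_j\mathbf A_j$. The operands are sources or earlier variables of any epoch. They and the public coefficients may change with the epoch.
2. *Entrywise:* $\mathbf C=\mathbf A\odot\mathbf B$.
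3. *Product:* $\mathbf C=\sum_j\mathbf A_j\mathbf B_j$, where factors may be transposed. It is declared either *wide* or *simple*. In a wide product, $\mathbf C$ has at least $K$ rows and at least $K$ columns. A simple product has one term, and one of its three dimensions is at least $K$.

In types 2 and 3, the operands are earlier variables of the same epoch, wired identically in all epochs. The *volume* $V$ is the sum of $|\mathbf C|+K$ over the instructions of one epoch, plus $|\mathbf A|+|\mathbf B|$ for each simple product. Reusing a variable in a wide product thus adds nothing to $V$.

**Proposition A.1.** *Under (5), the protocol below gives the users Lagrange sharings of all variables. If $K=\Theta(N)$, it sends $O(\gamma EV+NV+N^3)$ elements, where $\gamma\le N$. With broadcast, $\gamma=O(1)$. On point-to-point links, $\gamma=2^{O(\sqrt{\log N})}$, and each coordinator replacement adds at most $V$.*

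**Exponents.** The code rests on the following construction.

**Lemma A.2.** *For every $K\ge1$ there are a power of two $Q\le K$ with $K/Q=2^{O(\sqrt{\log K})}$ and nonnegative integers $\kappa_e,\phi_e(u)$, for $e,u\in[Q]_0$, such that for all indices in $[Q]_0$:*

*(a) $\kappa_e+\phi_e(u)<K$ and $\phi_e(u)+\phi_e(u')<K$;*

*(b) $\phi_e(u+u')=\phi_e(u)+\phi_e(u')$ if the binary expansions of $u$ and $u'$ have no common $1$;*

*(c) $\kappa_{e'}+\phi_e(u)+\phi_e(u')=\kappa_e+\phi_e(v)$ implies $e'=e$ and $u+u'=v$.*

*Proof.* Let $n=\lceil\sqrt{\log_2K}\rceil$. If $K=1$ or $4n3^n>K$, take $Q=1$ and all exponents zero. This covers only finitely many $K$. Otherwise, let $M\ge1$ be the largest power of two with $4nM^2(3M)^n\le K$, and put $Q=M^n$.

Let $\vec u\in[M]_0^n$ be the vector of base-$M$ digits of $u$. Define

$$\iota(y,y_*)=\sum_{k=0}^{n-1}y_k(3M)^k+y_*(3M)^n,\qquad \kappa_e=\iota(\vec e,\|\vec e\|^2),\qquad \phi_e(u)=\iota(\vec u,\,2\,\vec e\cdot\vec u).$$

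Geometrically, epochs are points of a paraboloid, and epoch $e$ uses directions tangent at its own point. The map $\iota$ is additive, and it is injective on $[3M]_0^n\times\mathbb Z$.

In both sums of (a), the first $n$ coordinates are below $3M$ and the last is below $4nM^2$. This gives (a). In (b) there are no carries, so the digit vectors add.

For (c), injectivity gives

$$\vec e\,'+\vec u+\vec u\,'=\vec e+\vec v,\qquad \|\vec e\,'\|^2+2\vec e\cdot(\vec u+\vec u\,')=\|\vec e\|^2+2\vec e\cdot\vec v.$$

Substituting the first equation into the second gives $\|\vec e\,'-\vec e\|^2=0$. Hence $e'=e$ and $\vec u+\vec u\,'=\vec v$, so $u+u'=v$.

Finally, $M^n\le K\le2^{n^2}$ gives $M\le2^n$. By maximality of $M$, we have $K<16nM^26^nQ\le16n\,24^nQ$. □

In the point-to-point model we use these exponents. In the broadcast model we use $\kappa_e=0$, $\phi_e(u)=u$, and the largest power of two $Q$ with $2Q-1\le K$. Then (a) and (b) hold, and (c) holds when $e'=e$. In both models set $\gamma=N/Q$.

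*Remark.* By (c), the $Q^2$ points $(\kappa_e,\phi_e(u))$ contain no triple $(x,y),(x,y+d),(x+d,y')$ with $d\ne0$. Such subsets of $[K]_0^2$ have density at most $\exp(-\Omega(\log^cK))$ for an absolute $c>0$ (Milićević, 2024; Jaber et al., 2024). So no choice of exponents in Lemma A.2 makes $K/Q$ polylogarithmic. This limits only the present kind of code, and is not used below.

**Masks and tiles.** Divide the epochs into groups of $Q$, padding the last group, and index the epochs of a group by $e\in[Q]_0$. Let $\Xi$ be the set of scalar mask positions in one epoch. It consists of the entries of all $\boldsymbol\Lambda_C$ and of the auxiliary lists $\theta$ defined below. Position $\xi$ has an independent uniform value $\lambda^e_\xi$ in epoch $e$. In the point-to-point model, the users will hold

$$R_\xi(z)=\sum_{e\in[Q]_0}\lambda_\xi^ez^{\kappa_e}+z^K\rho_\xi(z),\qquad\deg\rho_\xi<T.\tag{7}$$

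Consider a list $(\xi_u)_{u\in[Q]_0}$ of positions, where empty entries count as zero. Its *mask polynomial* in epoch $e$ is

$$r(z)=\sum_uz^{\phi_e(u)}R_{\xi_u}(z)$$

in the point-to-point model. The users obtain it locally from (7). In the broadcast model, $r$ is instead a monomial sharing of $(\lambda_{\xi_u}^e)_u$, prepared offline.

Let $\mathcal F$ be the space of polynomials of degree at most $2K+T-2$. We use two kinds of linear *read-out* on $\mathcal F$:

$$\pi_*(f)=\big(f(\beta_k)\big)_{k\in[K]_0},\qquad \pi_e(f)=\big(\text{coefficient of }z^{\kappa_e+\phi_e(v)}\text{ in }f\big)_{v\in[Q]_0}.$$

A *format* is a triple $(k_1,k_2,k_3)$ of powers of two with product $Q$. For $i\in[k_1]_0$, $j\in[k_2]_0$ and $k\in[k_3]_0$, put

$$u(i,j)=i+k_1j,\qquad u'(j,k)=k_1(k_2-1-j)+k_1k_2k,\qquad v(i,k)=i+k_1(k_2-1)+k_1k_2k.$$

A public $k_1\times k_2$ tile $\mathsf a$ is encoded as $q_{\mathsf a}=\sum_{i,j}\mathsf a_{ij}z^{\phi_e(u(i,j))}$. For a $k_2\times k_3$ tile $\mathsf b$ of masks, $r_{\mathsf b}$ is the mask polynomial of the list with entry $(j,k)$ at index $u'(j,k)$.

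**Lemma A.3.** *Let $q=\sum_ua_uz^{\phi_e(u)}$, and let $r$ be the mask polynomial of $(\xi_u)_u$. Then $qr\in\mathcal F$ and*

$$\pi_e(qr)_v=\sum_{\phi_e(u)+\phi_e(u')=\phi_e(v)}a_u\lambda^e_{\xi_{u'}}.\tag{8}$$

*In particular, $\pi_e(r)_v=\lambda^e_{\xi_v}$ and $\pi_e(q_{\mathsf a}r_{\mathsf b})_{v(i,k)}=(\mathsf{ab})_{ik}$.*

*Proof.* The degree bound follows from (a). Terms involving a noise polynomial are divisible by $z^K$, so by (a) they miss the read-out. In the point-to-point model, terms from other epochs miss it by (c). In the broadcast model there are no such terms. This proves (8).

By (c), every pair in (8) has $u+u'=v$. Since $\phi_e(0)=0$, taking $q=1$ gives the first special case.

For the second, suppose $u(i_1,j)+u'(j',k')=v(i,k)$. Reducing modulo $k_1$ gives $i_1=i$. Then $j-j'=k_2(k-k')$, which forces $j=j'$ and $k=k'$. Conversely, $j$ and $k_2-1-j$ have complementary bits, so $u(i,j)$ and $u'(j,k)$ have no common $1$. By (b), each such pair occurs in (8). □

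A product instruction involves two *mixed products*: $\sum_j\hat{\mathbf A}_j\boldsymbol\Lambda_{B_j}$, and the transpose $\sum_j\hat{\mathbf B}_j^{\mathsf T}\boldsymbol\Lambda_{A_j}^{\mathsf T}$ of $\sum_j\boldsymbol\Lambda_{A_j}\hat{\mathbf B}_j$. Each is padded with zeros and cut into tiles, in a format chosen under "Cost" below.

Each $k_1\times k_3$ output tile has its own list $\theta$ of $Q$ new mask positions. Let $\boldsymbol\Theta$ be the matrix, of the shape of $\mathbf C$, whose tiles are $(\theta_{v(i,k)})_{i,k}$ for the first mixed product. Define $\boldsymbol\Theta'$ likewise for the second, transposed back. Set

$$\boldsymbol\Gamma_C=\begin{cases}\boldsymbol\Lambda_A\odot\boldsymbol\Lambda_B-\boldsymbol\Lambda_C&\text{for an entrywise instruction,}\\[2pt] \sum_j\boldsymbol\Lambda_{A_j}\boldsymbol\Lambda_{B_j}+\boldsymbol\Theta+\boldsymbol\Theta'-\boldsymbol\Lambda_C&\text{for a product.}\end{cases}\tag{9}$$

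Every entry of $\boldsymbol\Gamma_C$ is a polynomial of degree at most two in the masks, and it is the same polynomial in every epoch.

**(Offline)** We use the extraction of Damgård & Nielsen (2007) in the following form.

**Lemma A.4.** *Let $\mathcal E$ be a linear space of polynomials, or of pairs of polynomials. With at most $2N^2$ elements, the users can come to hold $N-T$ independent uniform members of $\mathcal E$. Given the coalition's values of these members, the rest of its view is independent of them.*

*Proof.* User $i$ draws a uniform $\sigma_i\in\mathcal E$ and distributes its values. The outputs are $\sum_i\alpha_i^k\sigma_i$ for $k\in[N-T]_0$.

Fix a set $\mathcal H_0$ of $N-T$ honest users, and let $Z=(\sigma_i)_{i\notin\mathcal H_0}$. For fixed $Z$, the map from $(\sigma_i)_{i\in\mathcal H_0}$ to the outputs is affine with an invertible Vandermonde matrix. The outputs are therefore uniform and independent of $Z$. Inverting the same matrix expresses the messages from $\mathcal H_0$ to $\mathcal T$ through $Z$ and the coalition's values of the outputs. □

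Since $N-T>N/2$, producing $n$ members costs $O(Nn+N^2)$. A random initial model is generated this way, from the spaces of Lagrange sharings with the prescribed unused slots. The offline phase has three further steps.

*Step 1: masks.* For each group and each $\xi$, use Lemma A.4 to generate a Lagrange sharing $\ell_\xi$ of a uniform vector $(\lambda_\xi^0,\dots,\lambda_\xi^{Q-1},0,\dots,0)$. In the point-to-point model, generate the pair $(\ell_\xi,R_\xi)$ with the same secrets. Such pairs form a linear space, and in a uniform pair both sharings are fresh.

*Step 2: sharings for single epochs.* Let $\psi$ be a list of $K$ polynomials of degree at most two in the masks of one epoch. User $i$ computes $s_i=\psi((\ell_\xi(\alpha_i))_\xi)\in\mathbb F_p^K$ and deals a fresh sharing $\sigma_i$ of it, of whichever kind is required.

The entries of $\psi((\ell_\xi(z))_\xi)$ have degree at most $2(K+T-1)\le N-1$. Interpolation at $\beta_e$ therefore gives public $\mu_{ei}$ with $\psi(\lambda^e)=\sum_i\mu_{ei}s_i$. Hence $\sum_i\mu_{ei}\sigma_i$ is a sharing of $\psi(\lambda^e)$. One exchange of $N^2$ elements serves all epochs of the group.

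In this way the users prepare every $[\boldsymbol\Lambda_C]$ and $[\boldsymbol\Gamma_C]$. In the broadcast model they also prepare every mask polynomial.

*Step 3: blinding.* For each online opening, with read-out $\pi$, use Lemma A.4 to generate a uniform $\zeta\in\ker\pi\subseteq\mathcal F$.

**(Online)** To *open* $\pi(f)$ for a held $f\in\mathcal F$, each survivor sends $(f+\zeta)(\alpha_i)$ to the coordinator. There are at least $N-D\ge2K+T-1$ values. The coordinator interpolates $f+\zeta$ and reads off $\pi(f)$. In the broadcast model these values are announced, and every user does the coordinator's work locally.

After an instruction, the coordinator knows $\hat{\mathbf C}$ and sends each user its values of $\langle\hat{\mathbf C}\rangle$. The users then hold $[\mathbf C]=\langle\hat{\mathbf C}\rangle+[\boldsymbol\Lambda_C]$. It remains to obtain $\hat{\mathbf C}$.

*Linear.* Open $\pi_*$ of $\sum_jc_j[\mathbf A_j]-[\boldsymbol\Lambda_C]$.

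*Entrywise.* List by list, open $\pi_*$ of

$$\langle\hat{\mathbf A}\rangle\langle\hat{\mathbf B}\rangle+\langle\hat{\mathbf A}\rangle[\boldsymbol\Lambda_B]+[\boldsymbol\Lambda_A]\langle\hat{\mathbf B}\rangle+[\boldsymbol\Gamma_C]\ \in\mathcal F.$$

By (9), the result is $\mathbf A\odot\mathbf B-\boldsymbol\Lambda_C$.

*Product.* The coordinator distributes the values of each needed $q_{\mathsf a}$, unless they were already sent in this epoch. For each output tile of each mixed product, open $\pi_e$ of

$$\sum q_{\mathsf a}r_{\mathsf b}-r_\theta,\tag{10}$$

where the sum runs over the pairs of tiles contributing to that output tile. By Lemma A.3, the coordinator obtains

$$\sum_j\hat{\mathbf A}_j\boldsymbol\Lambda_{B_j}-\boldsymbol\Theta\qquad\text{and}\qquad\sum_j\boldsymbol\Lambda_{A_j}\hat{\mathbf B}_j-\boldsymbol\Theta'.$$

Then open $\pi_*$ of $[\boldsymbol\Gamma_C]$. By (6) and (9), adding these three matrices to $\sum_j\hat{\mathbf A}_j\hat{\mathbf B}_j$ gives $\hat{\mathbf C}$.

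A new coordinator needs only the masked variables of the current epoch. It interpolates their polynomials $\langle\hat{\mathbf A}\rangle$ from $K$ survivors, which takes at most $V$ elements. This proves the correctness claim of Proposition A.1.

**Cost.** Consider first the point-to-point model. For wide products use the format $(Q,1,1)$. Every public factor has at least $K\ge Q$ rows. A variable $\mathbf A$ thus has at most $2|\mathbf A|/Q$ tiles in each orientation in which it is used, and these are sent once per epoch. Each mixed product has at most $2|\mathbf C|/Q$ output tiles.

For a simple product, pad the dimensions of the mixed product to powers of two, giving an $n_1\times n_2$ public matrix and an $n_2\times n_3$ mask. Choose the format as follows.

| Case | Format | Public tiles | Output tiles |
|---|---|---|---|
| $n_1\ge Q$ | $(Q,1,1)$ | $n_1n_2/Q$ | $n_1n_3/Q$ |
| $n_1<Q\le n_2$ | $(n_1,Q/n_1,1)$ | $n_1n_2/Q$ | $n_3$ |
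| $n_1,n_2<Q\le n_3$ | $(n_1,1,Q/n_1)$ | $n_2$ | $n_1n_3/Q$ |

Each count is at most $(n_1n_2+n_2n_3+n_1n_3)/Q$. An epoch therefore has $O(V/Q)$ public tiles and output tiles.

In the broadcast model public tiles cost nothing, and mask tiles must be counted instead. Exchange the roles of the first and third dimensions in all the formats. The same calculation gives $O(V/Q)$ mask tiles and output tiles. In both models $|\Xi|=O(V)$.

Now let $K=\Theta(N)$, and note that $V\ge K$.

- Online, each epoch opens or distributes $O(V/Q)$ polynomials at $N$ elements each. The total is $O(\gamma EV)$.
- Step 1 costs $O(NV)$ per group.
- Step 2 treats $O(V/K)$ lists, using $Q=\Theta(K)$ in the broadcast model. It also costs $O(NV)$ per group. Over $\lceil E/Q\rceil$ groups, Steps 1 and 2 cost $O(\gamma EV+NV)$.
- Step 3 costs $O(N)$ per opening and $O(N^2)$ for each of at most $Q+1$ read-outs. The total is $O(\gamma EV+N^3)$.

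This completes the proof of Proposition A.1. □

## B. Details of the Model Updating Stage

**Lemma B.1.** *Let $K\le b\le m$. There is a matrix program that computes $\mathbf W(J)$ from the data blocks, the label blocks and $\mathbf W(0)$, with*

$$V=O(P+bS),\qquad EV=O(JmS+P).$$

*Proof.* Let $\bar n=\lceil m/b\rceil$, so $\bar nb\le2m$. We proceed in *steps* $s=0,1,\dots$, and put $t(s)=\min\{\lfloor s/\bar n\rfloor,J\}$. Step $s<J\bar n$ evaluates (1) and (2) on block $s\bmod\bar n$ with the model $\mathbf W(t(s))$. Later steps use a zero block and only fill the last epoch. Since $g_l(0)=0$, zero columns contribute nothing to the gradient.

Fix a layer $l$. Write $\mathbf W$ for its weights, and $\mathbf U^s,\boldsymbol\Delta^s$ for the matrices $\mathbf U_{l-1},\boldsymbol\Delta_l$ of step $s$. By (3),

$$\mathbf W(t)=\mathbf W(0)-\tau\sum_{r:\,t(r)<t}\boldsymbol\Delta^r(\mathbf U^r)^{\mathsf T}.\tag{11}$$

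*Schedule.* Let $h\ge1$ be the least power of two with $hbS\ge P$, so that $hbS\le2P+bS$. An epoch consists of $h$ steps. Put $w_l=\min\{d_l,d_{l-1}\}$, and let $h_l$ be the largest power of two not exceeding

$$\min\{h,\ \max\{1,w_l/b\}\}.$$

For layer $l$, divide each epoch into *windows* of $h_l$ steps. At the first step $s_0$ of a window, the program has the two variables

$$\mathbf W^{\rm cur}=\mathbf W(t(s_0)),\qquad \mathbf W^{\rm acc}=\mathbf W(0)-\tau\sum_{r<s_0}\boldsymbol\Delta^r(\mathbf U^r)^{\mathsf T}.$$

Let $a_s=1$ if $t(s)=t(s_0)$, and $a_s=0$ otherwise. Let $c_{rs}=-\tau$ if $t(r)<t(s)$, and $c_{rs}=0$ otherwise. For $s_0\le s\le s_0+h_l$ we have

$$\mathbf W(t(s))=a_s\mathbf W^{\rm cur}+(1-a_s)\mathbf W^{\rm acc}+\sum_{r=s_0}^{s-1}c_{rs}\boldsymbol\Delta^r(\mathbf U^r)^{\mathsf T}.\tag{12}$$

Indeed, if $a_s=1$, all the $c_{rs}$ in the sum vanish. If $a_s=0$, every $r<s_0$ has $t(r)<t(s)$, and (12) is (11).

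*Instructions.* Suppose first that $w_l\ge K$. Inside a window the matrix (12) is not formed. The program computes

$$\mathbf W(t(s))\mathbf U^s=\mathbf W^{\rm cur}(a_s\mathbf U^s)+\mathbf W^{\rm acc}\big((1-a_s)\mathbf U^s\big)+\sum_{r=s_0}^{s-1}\boldsymbol\Delta^r\big(c_{rs}(\mathbf U^r)^{\mathsf T}\mathbf U^s\big),$$

$$\mathbf W(t(s))^{\mathsf T}\boldsymbol\Delta^s=(\mathbf W^{\rm cur})^{\mathsf T}(a_s\boldsymbol\Delta^s)+(\mathbf W^{\rm acc})^{\mathsf T}\big((1-a_s)\boldsymbol\Delta^s\big)+\sum_{r=s_0}^{s-1}\mathbf U^r\big(c_{rs}(\boldsymbol\Delta^r)^{\mathsf T}\boldsymbol\Delta^s\big).$$

Each inner $b\times b$ matrix is one wide product. Each scaling is a separate linear instruction, executed even when its coefficient is zero. Each right-hand side is then one wide product.

At the end of the window, two more wide products give

$$\sum_r\boldsymbol\Delta^r(\mathbf U^r)^{\mathsf T}\qquad\text{and}\qquad\sum_r\big(c_{r,s_0+h_l}\boldsymbol\Delta^r\big)(\mathbf U^r)^{\mathsf T},$$

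summed over the window. Linear instructions then give the next $\mathbf W^{\rm acc}$ and, by (12), the next $\mathbf W^{\rm cur}$.

If $w_l<K$, then $h_l=1$. The only products needed are $\mathbf W^{\rm cur}\mathbf U^s$, $(\mathbf W^{\rm cur})^{\mathsf T}\boldsymbol\Delta^s$ and $\boldsymbol\Delta^s(\mathbf U^s)^{\mathsf T}$. Each has a dimension $b\ge K$, so each is simple.

The remaining operations in (1) and (2) take $O(1)$ linear and entrywise instructions per layer and step. Linear instructions also load each block. At the start of an epoch they copy $\mathbf W^{\rm cur}$ and $\mathbf W^{\rm acc}$ from the previous epoch, or from $\mathbf W(0)$. All dependence on the epoch is thus confined to linear instructions, as required. After $E=\lceil J\bar n/h\rceil$ epochs, $\mathbf W^{\rm cur}=\mathbf W(J)$.

*Volume.* A window of layer $l$ has volume

$$O\big(d_ld_{l-1}+h_lb(d_l+d_{l-1})+h_l(h_l-1)b^2\big).$$

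The last term vanishes if $h_l=1$. Otherwise $h_lb\le w_l$, and the middle term dominates it.

An epoch has $h/h_l$ windows. If $h_l=h$, their first terms total $d_ld_{l-1}$. If $h_l<h$, then $h_l>w_l/(2b)$, and they total at most $2hb\max\{d_l,d_{l-1}\}$. Summing over the layers gives $V=O(P+hbS)=O(hbS)$. Hence $V=O(P+bS)$ and

$$EV=O\big((J\bar n+h)bS\big)=O(JmS+P).\qquad\square$$

## C. Information-Theoretic Privacy

*Proof of Theorem 4.1.* Fix the coalition, the dropout pattern and all datasets. Index the online openings by $\nu$, with polynomials $f_\nu$, read-outs $\pi_\nu$ and blinding polynomials $\zeta_\nu$. We enlarge the coalition's view to $(\mathcal V_1,\mathcal V_2,\mathcal V_3)$, defined as follows.

- $\mathcal V_1$ is its data together with its view of initialization, Steps 1 and 2, and dataset encoding.
- $\mathcal V_2$ is its view of Step 3.
- $\mathcal V_3$ is the list of all the polynomials $f_\nu+\zeta_\nu$.

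Every online message, including those sent to a new coordinator, is a function of $\mathcal V_3$. The enlarged view therefore determines $\mathcal M_{\mathcal T}$.

*(i) The view $\mathcal V_1$ is independent of the masks and $\mathbf W(0)$ jointly, and its law depends only on the coalition's data.*

Initialization and Step 1 produce fresh sharings. The coalition's values of them are uniform and independent of the secrets, and by Lemma A.4 the rest of its view adds no information about the secrets.

In Step 2 and in dataset encoding, each honest dealer gives the coalition at most $T$ values of each fresh sharing. Conditioned on all earlier randomness, these are uniform. The coalition's own messages are computed from its data, its randomness and what it has received. This proves (i).

*(ii) Let $O$ be the list of elements opened before the final model, omitting unused slots, which are always zero. Given $\mathcal V_1$ and $\mathbf W(0)$, the list $O$ is uniform.*

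Assign one mask to each opened element. For an opening of (10), assign the corresponding entry of $\theta$. For every other opening in the instruction defining $\mathbf C$, assign the corresponding entry of $\boldsymbol\Lambda_C$. No mask is assigned twice.

Each opened element equals a function of the sources and of masks assigned in earlier openings, minus its own mask. For linear and entrywise instructions this holds because the element is an entry of $\mathbf C-\boldsymbol\Lambda_C$. For all $Q$ coordinates of (10) it follows from (8). For the opening of $\boldsymbol\Gamma_C$ it follows from (9), since $\boldsymbol\Theta$ and $\boldsymbol\Theta'$ were assigned just before.

The map from the assigned masks to $O$ is thus triangular and bijective. By (i), these masks are uniform given $\mathcal V_1$ and $\mathbf W(0)$. This proves (ii).

*(iii) The conditional law of $\mathcal V_3$ is determined by $(\mathcal V_1,\mathcal V_2,O,\mathbf W(J))$.*

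Let $\mathcal R$ denote all randomness outside Step 3. It is independent of Step 3. Opened values do not depend on the blinding, so $\mathcal R$ and the data determine every $f_\nu$.

Condition on $\mathcal R$ and $\mathcal V_2$. By Lemma A.4, the $\zeta_\nu$ are independent, and each is uniform among the members of $\ker\pi_\nu$ with the values known to the coalition. Hence the polynomials $f_\nu+\zeta_\nu$ are independent, and each is uniform on

$$\big\{\,y\in\mathcal F:\ \pi_\nu(y)=\pi_\nu(f_\nu),\quad y(\alpha_i)=f_\nu(\alpha_i)+\zeta_\nu(\alpha_i)\ \text{ for }i\in\mathcal T\,\big\}.\tag{13}$$

The value $\pi_\nu(f_\nu)$ is given by $O$ or by $\mathbf W(J)$. The values $\zeta_\nu(\alpha_i)$ are given by $\mathcal V_2$. User $i$ computes $f_\nu(\alpha_i)$ from $\mathcal V_1$ and earlier opened elements. So the set (13) is determined as claimed. In particular, the coefficients of (10) that involve other epochs reveal nothing further.

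Given the data and $\mathbf W(0)$, the enlarged view can now be sampled exactly. Draw $\mathcal V_1$ from the coalition's data as in (i), draw $\mathcal V_2$ independently, draw $O$ uniformly, and draw $\mathcal V_3$ from (13). This procedure uses only the coalition's data and $\mathbf W(J)$, which proves (4). □

## D. Necessity of the Threshold

*Proof of the converse in Theorem 4.3.* Take $p$ odd, $L=0$, $d_0=d_1=1$, $g_1(z)=z$, $\mathbf W(0)=0$, $\tau=1$ and $J=2$. All labels are $1$. All features are zero, except for one bit $a$ held by user $1$ and one bit $a'$ held by user $N$. The two bits are independent and uniform.

With $k=a+a'$, the update is $\mathbf W\leftarrow\mathbf W-2k(\mathbf W-1)$. Thus

$$\mathbf W(2)=4k(1-k)=-8aa',$$

and training computes the AND of the bits.

Suppose $N\le2T$. We use the classical argument for AND (Ben-Or et al., 1988; Chor & Kushilevitz, 1991). Split the users into two sets of size at most $T$, separating users $1$ and $N$. Let $\Pi_{aa'}$ be the law of the transcript between the two sets, including broadcasts. Privacy against each set gives $\Pi_{00}=\Pi_{01}=\Pi_{10}$.

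The probability of a transcript is a function of $a$ times a function of $a'$, so $\Pi_{00}\Pi_{11}=\Pi_{01}\Pi_{10}$ pointwise. Hence $\Pi_{11}$ agrees with $\Pi_{00}$ on the support of $\Pi_{00}$, and therefore everywhere. The law of user $1$'s output is determined by $a$ and the transcript. It is then the same on inputs $(1,0)$ and $(1,1)$, contradicting correctness.

Suppose instead that $N\le D+T$. Let $\mathcal T=\{1,\dots,\min(T,N-1)\}$, and let all other users drop out permanently after dataset encoding. There are at most $D$ of them. The offline phase is data-independent and encoding is one simultaneous exchange, so their messages do not depend on $a$.

When $a=0$, the coalition can privately rerun its own part of encoding and training with $a=1$. By correctness it obtains $-8a'$ and learns $a'$, although the true final model is $0$. This contradicts (4). □
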